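# Sharp Pairwise Privacy for Convex Decentralized Learning with Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained by passing it along a random walk, each participant sees it only occasionally, and the noise added in between protects the others. We determine the size of this protection for smooth convex and strongly convex losses. For every graph and every pair of nodes, we give the worst-case Pairwise Network Differential Privacy loss up to a universal constant, above explicit thresholds on the noise and the number of steps. The answer depends on the joint law of the time needed to reach the observer and the number of returns to the protected node before that time. It removes the logarithm of the horizon from the bound of Cyffers, Bellet and Upadhyay (2024), and improves that bound by a factor $n^{1/3}$ on a tree with $n$ nodes. It also corrects it: on the star, the earlier bound understates the loss by a factor of order $n/\ln n$. Our guarantees allow non-symmetric walks, colluding observers and a public route.

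## 1. Introduction

In fully decentralized learning, data owners train a common model by exchanging messages over a graph. Random walk algorithms do so with one message per step. A token carries the model, and its holder makes a noisy gradient update before handing it to a neighbor.

Consider $T$ steps on $n$ nodes with noise multiplier $\sigma$. A node $u$ contributes about $T/n$ times, so an observer of every message obtains a Rényi loss of order $\alpha T/(\sigma^2n)$. A single node $v$ sees much less. For a symmetric transition matrix $W$ and $\sigma^2\ge2\alpha(\alpha-1)$, Cyffers et al. (2024, Theorem 3) state that the loss from $u$ to $v$ satisfies

$$
\varepsilon_{u\to v}\le O\Big(\frac{\alpha T\ln T}{\sigma^2n^2}-\frac{\alpha T}{\sigma^2n}\ln\big(I-W+\tfrac1n\mathbf 1\mathbf 1^\top\big)_{uv}\Big).\tag{1}
$$

This is the large-$T$ form of $\frac{\alpha T}{\sigma^2n}S_T$, where $S_T=\sum_{t=1}^TW^t_{uv}/t$. It is derived by bounding one contribution of $u$ and composing over contributions. However, contributions made between the same two observations share their protective noise. A correct analysis has to treat them together.

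**Our Contributions.** Start the walk at $u$. Let $\tau$ be the time it takes to reach $v$, and let $N$ count its visits to $u$ before then. For smooth convex losses, and for $\sigma$ and $T$ above explicit thresholds, we prove that the worst-case loss is

$$
\varepsilon_{u\to v}=\Theta\Big(\frac{\alpha T}{\sigma^2n}\,\max_{k\ge1}\ k^2\,\mathbb E_u\Big[\frac{\mathbf 1\{N=k\}}{\tau}\Big]\Big),
$$

with universal constants. More precisely:

1. We prove the upper bound for any irreducible walk and any coalition, and include the gain from strong convexity (Theorem 2).
2. We prove a matching lower bound on every graph, using quadratic losses in dimension two (Theorem 3).
3. We evaluate the formula on several graphs, with improvements over (1) ranging from logarithmic to polynomial (Theorem 4).
4. We show that (1) is false in general, and identify a class of graphs on which our theorem recovers and sharpens it (Theorem 5 and Proposition 1).

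## 2. Related Work

**Network differential privacy.** Cyffers and Bellet (2022) introduced the model and analyzed the directed ring and the complete graph. Their analysis of summation cuts the walk at the visits to the observer, an idea we reuse. The pairwise definition is due to Cyffers et al. (2022). The closest works to ours are Cyffers et al. (2024) and Li et al. (2025). The latter replace $W^t_{uv}$ by first-hitting probabilities and work in $f$-DP. Both compose single-contribution guarantees, and our star example applies to both. For gossip algorithms, sharper accounting is given by Bellet et al. (2025) and Koskela and Kulkarni (2025).

**Amplification by iteration.** Feldman et al. (2018) showed that later noise hides earlier updates when the maps are non-expansive. Balle et al. (2019) and Altschuler and Talwar (2022) treat strict contractions. We use this technique to control tails.

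**Other tools.** Our leading term comes from Fisher information, which Hannun et al. (2021) use as a privacy measure. We combine standard Gaussian semigroup inequalities (Bakry et al., 2014) with a potential argument in the style of dissipative systems (Willems, 1972). Our lower bound stores hidden history in the iterate, as Annamalai (2024) does with non-convex losses.

## 3. Problem Setting and Background

### 3.1 Random Walks

Let $W$ be an irreducible transition matrix on a set $V$ of $n$ nodes, with stationary distribution $\pi$. The *route* $(v_t)$ is the associated Markov chain, started anywhere. Let $H$ be the largest expected hitting time between two nodes.

Fix a node $u$ and a nonempty set $F\subseteq V\setminus\{u\}$ of observers. For the walk started at $u$, put

$$
\tau=\min\{t:v_t\in F\},\qquad N=\#\{0\le t<\tau:v_t=u\},\qquad G=\mathbb E_uN .
$$

Let $Q$ be the restriction of $W$ to $V\setminus F$, and let $R(z)=[(I-zQ)^{-1}]_{uu}$.

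**Definition 1 (Leakage coefficients).** For a contraction factor $c\in(0,1]$, let $w(t)=\sum_{i=0}^{t-1}c^{-2i}$, so that $w(t)=t$ when $c=1$. Set

$$
a_k=\mathbb E_u\Big[\frac{\mathbf 1\{N=k\}}{w(\tau)}\Big],\qquad
\Lambda=\max_{k\ge1}k^2a_k,\qquad
\rho=\mathbb E_u\Big[\frac N\tau\Big],\qquad
\kappa=\int_0^1R(z)^2\,dz .
$$

The coefficient $\Lambda$ will determine the loss, $\rho$ is a simpler proxy for it, and $\kappa$ sets the required noise.

**Lemma 1.** We have $\Lambda\le2\rho$, $\;G\rho\le\kappa$, $\;1\le\kappa\le2G$ and $G\le2\pi_uH$. If $c=1$, then also:

- $\rho\le(4+\ln G)\Lambda$;
- $\Lambda\ge G/(32t)$ whenever $\mathbb P_u(\tau\le t)\ge1/2$, and in particular $\Lambda\ge\pi_u/64$.

The proof is in Appendix A.

### 3.2 Privacy Threat Model

Nodes are honest but curious. Following Cyffers et al. (2024), the view $\mathcal O_F$ consists of the triples $(t,x_t,v_{t+1})$ received by the members of $F$, that is, for $v_t\in F$. Here $x_t$ is the value of the token. We write $\mathcal D\sim_u\mathcal D'$ if the datasets differ only at $u$. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_{P'}(dP/dP')^\alpha$.

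**Definition 2 (Worst-case pairwise loss).** We let $\varepsilon_{u\to F}$ be the supremum of $D_\alpha(\mathcal O_F(\mathcal D)\|\mathcal O_F(\mathcal D'))$ over $\mathcal D\sim_u\mathcal D'$ and over all problems satisfying Assumption 1 below.

We use the following known result.

**Theorem 1 (Amplification by iteration; Feldman et al., 2018).** Run $x_{i+1}=\Phi_i(x_i)+\xi_i$ and $x'_{i+1}=\Phi'_i(x'_i)+\xi'_i$ for $t$ steps from the same point, with non-expansive maps and standard Gaussian noise. Suppose $\sup_x\|\Phi_i(x)-\Phi'_i(x)\|\le s_i$. Let $r_i\ge0$ satisfy $\sum_{i\le j}r_i\le\sum_{i\le j}s_i$ for all $j<t$, with equality at $j=t-1$. Then $D_q(x_t\|x'_t)\le\frac q2\sum_ir_i^2$ for all $q>1$.

## 4. Private SGD with Random Walks

We analyze the algorithm of Cyffers et al. (2024). For $t=0,\dots,T-1$, node $v_t$ computes a stochastic gradient $g_t$ and performs

$$
x_{t+1}=x_t-\gamma\big(g_t(x_t)+\eta_t\big),\qquad \eta_t\sim\mathcal N(0,\Delta^2\sigma^2I),\qquad v_{t+1}\sim W_{v_t,\cdot}.
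$$

Minibatches are selected by random seeds that are independent of the route and of the noise. Loss functions may differ between nodes.

**Assumption 1 (Contraction and sensitivity).** For every dataset and seed, the map $x\mapsto x-\gamma g_t(x)$ is $c$-Lipschitz. For every seed and every $x$, changing the dataset of $v_t$ changes $g_t(x)$ by at most $\Delta$.

The first condition holds with $c=1$ for convex $L$-smooth losses and $\gamma\le2/L$. This is the setting in which (1) is derived. It holds with $c=1-\gamma\mu$ if the losses are also $\mu$-strongly convex and $\gamma<1/L$.

Cyffers et al. (2024, Appendix B) propose capping the number of contributions of a node. We write $M$ for this cap, typically $M=\lceil2\pi_uT\rceil$. After $M$ contributions, a node applies a data-independent $c$-Lipschitz map and still adds noise. We also cover the uncapped algorithm, $M=\infty$.

## 5. Privacy Analysis

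Our main result holds for arbitrary graphs.

**Theorem 2 (Upper bound).** Under Assumption 1, for every $T$,

$$
\varepsilon_{u\to F}\le\frac{\alpha(2M+G)}{\sigma^2}\,\Gamma
$$

in each of the following cases:

- **(a)** $\Gamma=14\rho$, if $\sigma^2\ge100\,\alpha(\alpha-1)\kappa$;
- **(b)** $\Gamma=44\big(\Lambda+\rho\,e^{-\sigma/(10\alpha\sqrt\kappa)}\big)$, if $\sigma\ge15\,\alpha\sqrt\kappa$.

For the uncapped algorithm, the same bounds hold with $M$ replaced by $\pi_u(T+8H)$, provided that also $\sigma^2\ge32\,\alpha(\alpha-1)\Gamma\pi_uH$.

*Sketch of proof.* We cut the route into trips from $u$ to $F$. Different trips use disjoint noise, so they can be composed. Theorem 1 bounds the divergence of one trip by a random cost with exponential tails, which gives (a). For (b), we use the fact that an update cannot depend on when the token will next be observed. A potential argument then bounds the expected Fisher information of a trip by $16G\Lambda/\sigma^2$. The tail estimate converts this into a Rényi bound. Appendix B has the full proof.

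**Theorem 3 (Lower bound).** If $T\ge32H$ and $4G\le M\le\infty$, then for all $\alpha>1$, $\sigma>0$ and $c\in(0,1]$,

$$
\varepsilon_{u\to F}\ge\frac{\alpha\min(M,\pi_uT)}{400\,\sigma^2}\,\Lambda .
$$

Convex quadratic losses in dimension two suffice.

*Sketch of proof.* Let $k$ attain the maximum in $\Lambda$. At each visit, $u$ adds its signal to one coordinate. With probability $1/k$, it first erases that coordinate and the noise accumulated there. A second coordinate records the route. See Appendix C.

**Corollary 1 (Characterization).** Let $T\ge32H$, $M=\lceil2\pi_uT\rceil$ and $\sigma\ge15\alpha\sqrt\kappa\,\ln(e+\rho/\Lambda)$. Then, with universal constants,

$$
\varepsilon_{u\to F}=\Theta\big(\alpha\,\pi_uT\,\Lambda/\sigma^2\big).
$$

The same holds without a cap under the additional condition of Theorem 2.

*Proof.* Lemma 1 gives $\pi_uT\ge16G$, and in case (b) we have $\Gamma\le88\Lambda$. Apply Theorems 2 and 3. ∎

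For $c=1$, the logarithm in the noise condition is at most $\ln(7+\ln G)$.

**Remark 1.** The proof of Theorem 2 gives the observers the whole route and all seeds, so anonymous routing is unnecessary. Theorem 3 uses only the view $\mathcal O_F$. To record the route, its construction uses large gradient differences between nodes, which Assumption 1 permits. If these differences are bounded and the route is hidden, the loss may be smaller.

**Remark 2.** The factor $\kappa$ in the noise condition cannot be removed. On some graphs with $\rho\to0$, there is no amplification at all when $\sigma^2\le\alpha(\alpha-1)\kappa/32$ (Appendix D).

### 5.1 Interpretation of the Formula via Return Probabilities

For the rest of this section, $c=1$, $F=\{v\}$ and $W$ is symmetric. The proxy $\rho$ is the expected fraction of its time that the token spends at $u$ before reaching $v$. The Markov property gives

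$$
\mathbb E_u[N;\tau=t]=\sum_{r<t}Q^r_{uu}\,\mathbb P_u(\tau=t-r),\qquad
W^t_{uv}=\sum_{r<t}W^r_{vv}\,\mathbb P_u(\tau=t-r).\tag{2}
$$

Dividing by $t$ and summing yields $\rho$ from the first identity and $S_T$ from the second. Thus $S_T$ counts returns to the observer, whereas the loss is driven by returns to the protected node.

**Proposition 1.** If $W^r_{uu}\le W^r_{vv}$ for all $r$, as for any vertex-transitive walk, then $\rho\le S_{\lfloor nG\rfloor}+1/n$.

*Proof.* For $t\le nG$, use (2) and $Q^r_{uu}\le W^r_{vv}$. The remaining terms sum to at most $\mathbb E_uN/(nG)=1/n$. ∎

On these graphs, the series behind (1) can therefore be stopped at the commute time $nG$, however long training lasts.

### 5.2 Application to Specific Graphs

Hamilton weights, used by Cyffers et al. (2024), assign $1/\max(\deg x,\deg y)$ to each edge $xy$ and put the remaining mass on self-loops.

**Complete graph, ring and tailed tree.** The *tailed tree* is a complete binary tree with a path of length $\Theta(n^{1/3})$ attached to its root, under Hamilton weights.

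**Theorem 4.** The coefficients have the following orders.

| Graph and pair $u\to v$ | $\Lambda$ and $\rho$ | $\kappa$ |
|---|---|---|
| Complete graph, $W=\mathbf 1\mathbf 1^\top/n$ | $\Theta(\ln n/n)$ | $O(1)$ |
| Ring with weights $1/3$, distance $d$ | $\Theta(1/d)$ | $O(\ln 2d)$ |
| Tailed tree, root to tip | $\Theta(1/n)$ | $O(1)$ |
| Tailed tree, tip to root | $\Theta(n^{-1/3})$ | $O(\ln n)$ |

On the tailed tree, $S_T=\Omega(n^{-2/3})$ for $T\ge2H$.

Opposite nodes of the ring therefore attain the central rate $\alpha T/(\sigma^2n^2)$ with no logarithm. The root of the tailed tree attains it too, which improves (1) by a factor $\Omega(n^{1/3})$. The two directions of that pair differ by $n^{2/3}$, so no formula symmetric in $u$ and $v$ can be tight.

Part (b) of Theorem 2 is needed in general: Appendix D gives a graph with $\rho/\Lambda=\Theta(\ln n)$.

**Star graph.** Here the earlier bound fails.

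**Theorem 5.** On the star with Hamilton weights and $n\ge3$, let $u$ be a leaf and $v$ the center. The right side of (1) is $O(\alpha T\ln T/(\sigma^2n^2))$, whereas $\Lambda\ge1/e$. Moreover, for the uncapped walk started at $v$, there are one-dimensional linear losses with gradients bounded by $\Delta$ whose privacy loss is at least $\alpha(T/n-2)/(4\sigma^2)$, for every $\sigma$.

Taking $T=n^3$ contradicts (1) by a factor of order $n/\ln n$. By Theorem 3, capping does not repair it. Theorems 4 and 5 are proved in Appendix D.

## 6. Conclusion

A single coefficient of the walk, $\Lambda$, determines the worst-case pairwise loss of random walk SGD with smooth convex losses. We have not optimized the constants. Determining the loss below our noise thresholds, where rare routes can dominate the Rényi divergence, remains open.

## Impact Statement

Noise calibrated by composing single contributions can be too small for nodes that the token revisits often between observations. The coefficients above identify such nodes from the transition matrix alone.

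## References

- Altschuler, J. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- Annamalai, M. S. M. S. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
- Bakry, D., Gentil, I. and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.
- Bellet, A. et al. Unified privacy guarantees for decentralized learning via matrix factorization. arXiv:2510.17480, 2025.
- Cyffers, E. and Bellet, A. Privacy amplification by decentralization. AISTATS, 2022.
- Cyffers, E., Bellet, A. and Upadhyay, J. Differentially private decentralized learning with random walks. ICML, 2024.
- Cyffers, E., Even, M., Bellet, A. and Massoulié, L. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS, 2022.
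- Feldman, V., Mironov, I., Talwar, K. and Thakurta, A. Privacy amplification by iteration. FOCS, 2018.
- Hannun, A., Guo, C. and van der Maaten, L. Measuring data leakage in machine-learning models with Fisher information. UAI, 2021.
- Koskela, A. and Kulkarni, T. Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. arXiv:2505.19969, 2025.
- Levin, D. and Peres, Y. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Li, X., Su, B., Wang, C., Long, Q. and Su, W. Mitigating privacy–utility trade-off in decentralized federated learning via $f$-differential privacy. NeurIPS, 2025.
- van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inf. Theory, 2014.
- Willems, J. C. Dissipative dynamical systems, Part I. Arch. Rational Mech. Anal., 1972.

## A. Proof of Lemma 1

Cut the walk at its visits to $u$. The resulting loops are i.i.d., and each meets $F$ with some probability $p>0$. Hence $N$ is geometric and $G=1/p$.

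Let $X_1,X_2,\dots$ have the law of the length of a loop conditioned to avoid $F$. Let $Y$ have the law of $\tau$ given $N=1$. Take these variables independent of each other and of $N$. Listed from the most recent, the visits to $u$ have ages at time $\tau$ jointly distributed as

$$
\ell_j=Y+X_1+\dots+X_{j-1},\qquad 1\le j\le N .
$$

Consequently,

$$
a_k=p(1-p)^{k-1}\,\mathbb E[1/w(\ell_k)],\qquad a_{k+1}\le(1-p)a_k.\tag{3}
$$

Since $R(z)=1/(1-(1-p)\mathbb Ez^{X_1})$, we also have

$$
G\rho=\sum_{j\ge1}j(1-p)^{j-1}\mathbb E\frac1{\ell_j},\qquad
\kappa=\sum_{j\ge1}j(1-p)^{j-1}\mathbb E\frac1{1+X_1+\dots+X_{j-1}}.\tag{4}
$$

This gives $G\rho\le\kappa$. The bounds $1\le R(z)\le\min(G,1/(1-z))$ give $1\le\kappa\le2G$. By (3) and $w(t)\ge t$, we have $k^2a_k\le\sum_{j\le k}(2j-1)a_j\le2\rho$.

Let $C$ be the time needed to go from $u$ to $F$ and back to $u$. It is the total length of the first $N$ loops, so Wald's identity gives

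$$
\mathbb E_u\tau\le\mathbb EC=G/\pi_u\le2H.\tag{5}
$$

Now let $c=1$ and $m=\lceil G\rceil$. By (3),

$$
\rho=\sum_kka_k\le\Lambda(1+\ln m)+\frac{\Lambda}{m^2}\sum_{j\ge1}(m+j)(1-p)^j\le(4+\ln G)\Lambda .
$$

For $k=\lceil G/4\rceil$ we have $\mathbb P(N\ge k)\ge3/4$. If $\mathbb P(\tau\le t)\ge1/2$, it follows that

$$
\tfrac14\le\mathbb P(N\ge k,\ \tau\le t)\le t\sum_{j\ge k}a_j\le2t\Lambda/k .
$$

Thus $\Lambda\ge G/(32t)$. By (5) and Markov's inequality, $t=2G/\pi_u$ is admissible. ∎

## B. Proof of Theorem 2

Divide the token by $\gamma\Delta\sigma$. The updates become $x_{t+1}=\Phi_t(x_t)+\xi_t$ with standard Gaussian $\xi_t$. Under $\mathcal D'$ the maps are $\Phi'_t$. Both are $c$-Lipschitz, and $b_t=\Phi'_t-\Phi_t$ satisfies $\sup_x\|b_t(x)\|\le\mathbf 1\{v_t=u\}/\sigma$. Given the seeds, these maps depend only on $v_0,\dots,v_t$, even with a cap.

### B.1 Decomposition into trips

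A *trip* starts when the token is at $u$ and no trip is in progress. It ends at the next visit to $F$. A trip is *active* if it starts before time $T$ and before $u$ has exhausted its cap. Let $K\le T$ be the number of active trips. If the last one is unfinished at time $T$, complete it using data-independent $c$-Lipschitz maps.

Reveal the route, the seeds, and all iterates except those strictly inside a trip. The view $\mathcal O_F$ is a function of this information. Transitions outside active trips are the same under both datasets. The likelihood ratio of the enlarged view is therefore $\prod_{j\le K}Z_j$. Here $Z_j$ is the likelihood ratio of the last iterate of trip $j$, given its first iterate, the route and the seeds.

In B.2–B.4 we study one trip. We condition on the seeds and on the past, and restart time at $0$. Thus $x_0$ is fixed and the route is a walk started at $u$.

### B.2 Tails of the loss of one trip

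**Lemma 2.** There is a function $\mathcal E$ of the route such that, given the route, $D_q(x_\tau\|x'_\tau)\le q\mathcal E/(2\sigma^2)$ for all $q>1$. Moreover,

$$
\mathbb E\big[\mathcal Ee^{\mathcal E/(50\kappa)}\big]\le14\,G\rho .
$$

*Proof.* Scan the visits to $u$ from the most recent to the oldest, and split them into consecutive groups. The $j$-th member of the first group gets a window of length $\ell'_j=\ell_j$. The $j$-th member of a later group that begins with visit $i$ gets length $\ell'_j=\ell_{i+j-1}-\ell_i+1$. The *cost* of a group is $\sum_j(2j-1)/\ell'_j$. Close a group as soon as its cost exceeds $8\kappa$. Let $\mathcal E$ be the total cost of all groups.

Spread the shift $1/\sigma$ of each visit evenly over the $\ell'_j$ steps beginning with its own. This allocation is admissible in Theorem 1. The windows of one group end at a common step, and different groups use disjoint steps. A group therefore contributes

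$$
\sigma^{-2}\sum_{j,j'}\frac1{\max(\ell'_j,\ell'_{j'})}=\sigma^{-2}\sum_j\frac{2j-1}{\ell'_j}
$$

to $\sum_i r_i^2$. This proves the first claim.

Let $\mathcal E_0=\sum_{j\le N}(2j-1)/\ell_j$. By (4), $\mathbb E\mathcal E_0\le2G\rho$. Let $n_c$ be the number of closed groups. If $n_c=0$, then $\mathcal E=\mathcal E_0\le8\kappa$. If $n_c\ge1$, then $\mathcal E_0>8\kappa$.

Since $\ell'_j\ge j$, every group costs at most $8\kappa+2\le10\kappa$. A new group uses fresh variables $X_i$ and a fresh geometric number of visits. By (4), its cost would have conditional mean at most $2\kappa$ if it were never closed. It thus closes with conditional probability at most $1/4$. Therefore

$$
\mathbb E\big[\mathcal Ee^{\mathcal E/(50\kappa)};n_c\ge1\big]
\le\mathbb P(n_c\ge1)\sum_{j\ge1}10\kappa(j+1)e^{(j+1)/5}4^{1-j}
\le56\kappa\,\mathbb P(n_c\ge1).
$$

The last expression is at most $7\,\mathbb E[\mathcal E_0;n_c\ge1]$. On $\{n_c=0\}$, the integrand is at most $e^{4/25}\mathcal E_0$. The total is at most $7\,\mathbb E\mathcal E_0$. ∎

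### B.3 Fisher information of one trip

For $\theta\in[0,1]$, run the trip with the $c$-Lipschitz maps $\Phi^\theta_t=(1-\theta)\Phi_t+\theta\Phi'_t$. Let $\mathcal I_\theta$ be the Fisher information about $\theta$ in $x_\tau$, given the route.

**Lemma 3.** For every $\theta$, the average over routes satisfies $\mathbb E\,\mathcal I_\theta\le16\,G\Lambda/\sigma^2$.

*Proof.* In Steps 1 and 2, the route is fixed and expectations are over the noise.

**Step 1: an information profile.** Write $y_t=\Phi^\theta_t(x_t)$, so that $x_{t+1}=y_t+\xi_t$. The score of $(x_1,\dots,x_t)$ is

$$
\mathsf S_t=\sum_{i<t}\langle b_i(x_i),\xi_i\rangle ,
$$

and the score of $x_t$ is $\mathbb E[\mathsf S_t\mid x_t]$. Lipschitz functions are dense in $L^2$, so the Fisher information of $x_t$ equals

$$
\sup_{\psi\text{ Lipschitz}}\big\{2\mathbb E[\mathsf S_t\psi(x_t)]-\operatorname{Var}\psi(x_t)\big\}.\tag{6}
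$$

For $C^1$ functions $h$ with bounded gradient, define

$$
B_t(h)=\mathbb E\|\nabla h(y_t)\|^2,\qquad
\tilde m_t(h)=\mathbb E[\mathsf S_th(y_t)],\qquad
\nu_t(h)=\mathbb E\langle b_t(x_t),\nabla h(y_t)\rangle,
$$

and let $m_t=\tilde m_t+\nu_t$. Equip these functions with the squared seminorm $\operatorname{Var}h(y_t)+B_t(h)$. Taking the quotient and the completion gives a Hilbert space. The form $B_t$ is represented there by a self-adjoint operator $0\le B_t\le I$.

The three linear functionals are bounded, because

$$
|\tilde m_t(h)|^2\le\mathbb E\mathsf S_t^2\cdot\operatorname{Var}h(y_t),\qquad
|\nu_t(h)|\le\|B_t^{1/2}h\|/\sigma.\tag{7}
$$

We identify them with vectors. For $\lambda\ge1$, set

$$
I_t(\lambda)=\sup_h\big\{2m_t(h)-\operatorname{Var}h(y_t)-\lambda B_t(h)\big\}
=\big\langle m_t,(I+(\lambda-1)B_t)^{-1}m_t\big\rangle .
$$

Define $\tilde I_t$ in the same way from $\tilde m_t$. The two profiles coincide when $v_t\ne u$. All these objects depend on the route only up to time $t$.

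**Step 2: propagation.** For Lipschitz $\psi$, let $h(y)=\mathbb E\psi(y+\xi)$. Gaussian integration by parts gives $\nabla h(y)=\mathbb E[\xi\psi(y+\xi)]=\mathbb E\nabla\psi(y+\xi)$. It follows that

$$
\begin{aligned}
\mathbb E[\mathsf S_{t+1}\psi(x_{t+1})]&=m_t(h),\\
\operatorname{Var}\psi(x_{t+1})&\ge\operatorname{Var}h(y_t)+B_t(h),\\
\mathbb E\|\nabla\psi(x_{t+1})\|^2&\ge B_t(h).
\end{aligned}\tag{8}
$$

The second line uses the law of total variance and Bessel's inequality for the coordinates of $\xi_t$. The third is Jensen's inequality. By (6), the Fisher information of $x_{t+1}$ is at most $I_t(1)$.

Next apply (8) to $\psi=h'\circ\Phi^\theta_{t+1}$, where $h'$ is a test function at time $t+1$. Almost everywhere, $\|\nabla\psi\|\le c\,\|(\nabla h')\circ\Phi^\theta_{t+1}\|$. Since $x_{t+1}$ has a density, we get $B_{t+1}(h')\ge c^{-2}B_t(h)$. Hence

$$
\tilde I_{t+1}(\lambda)\le I_t(1+\lambda/c^2).\tag{9}
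$$

Let $0=t_1<\dots<t_N$ be the visits to $u$, and put

$$
U_i=I_{t_i}(w(\tau-t_i)),\qquad \tilde U_i=\tilde I_{t_i}(w(\tau-t_i)).
$$

We have $w(1)=1$ and $w(j+1)=1+w(j)/c^2$. Iterating (9) therefore gives $\tilde U_{i+1}\le U_i$ for $i<N$, and $\mathcal I_\theta\le U_N$. Also $\tilde U_1=0$, because $\mathsf S_0=0$. Thus

$$
\mathcal I_\theta\le U_N\le\sum_{i\le N}(U_i-\tilde U_i).\tag{10}
$$

By (7), $0\le U_i,\tilde U_i\le i/\sigma^2$. Since $N$ is geometric, all sums below are absolutely integrable.

**Step 3: averaging over the future route.** For $s\in[0,1]$, let

$$
f_k(s)=\mathbb E_u\frac{\mathbf 1\{N=k\}}{1+(w(\tau)-1)s},\qquad f=\sum_{k\ge1}f_k .
$$

Because $\ell_k\ge\ell_1$, we have $f_k\le f_1$. Because $1+(w-1)s\ge ws$, we have $f_k(s)\le\Lambda/(k^2s)$ for $s>0$. Hence

$$
f(s)\le\int_0^\infty\min\Big(f_1(s),\frac{\Lambda}{r^2s}\Big)dr=2\sqrt{\frac{\Lambda f_1(s)}s}.
$$

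In other words,

$$
s\,f(s)^2\le4\Lambda f_1(s)\qquad\text{for all }s\in[0,1].\tag{11}
$$

On $\{N\ge i\}$, let $\mathbb E_i$ denote expectation given the route up to $t_i$, and drop the subscript $t_i$. This conditioning fixes $B$, $m$ and $\tilde m$. The strong Markov property gives

$$
\mathbb E_iU_i=\langle m,f(B)m\rangle,\qquad
\mathbb E_i\tilde U_i=\langle\tilde m,f(B)\tilde m\rangle,\qquad
J_i:=\mathbb E_i[U_i;N=i]=\langle m,f_1(B)m\rangle .
$$

We now use $\tilde m=m-\nu$, then (7), and then (11) through the spectral theorem:

$$
\mathbb E_i[U_i-\tilde U_i]\le2\langle\nu,f(B)m\rangle
\le\frac2\sigma\|B^{1/2}f(B)m\|
\le\frac4\sigma\sqrt{\Lambda J_i}
\le\frac{J_i}2+\frac{8\Lambda}{\sigma^2}.
$$

Finally, $\sum_i\mathbb E[J_i;N\ge i]=\mathbb EU_N$. Taking expectations in (10) gives $\mathbb EU_N\le\frac12\mathbb EU_N+8G\Lambda/\sigma^2$, which proves the lemma. ∎

### B.4 From Fisher information to Rényi divergence

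For $q>0$ with $q\ne1$, let

$$
\Psi_q(x)=\frac{x^q-1-q(x-1)}{q(q-1)}=\int_1^x(x-y)\,y^{q-2}\,dy .
$$

Let $Z$ be the likelihood ratio of the trip. Let $\mathbb E'$ average over its route and its last iterate under $\mathcal D'$. Lemma 2 and $e^x-1\le xe^x$ give

$$
\mathbb E'\Psi_q(Z)\le7G\rho/\sigma^2\qquad\text{if }q>1\text{ and }q(q-1)\le\sigma^2/(25\kappa).\tag{12}
$$

Let $p_\theta$ be the density of $x_\tau$ given the route. Cauchy–Schwarz applied to $\partial_\theta\sqrt{p_\theta}$ gives $\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\mathcal I_\theta\,d\theta$. Since $\Psi_{1/2}(x)=2(\sqrt x-1)^2$, Lemma 3 yields

$$
\mathbb E'\Psi_{1/2}(Z)\le8G\Lambda/\sigma^2.\tag{13}
$$

Put $\beta=2\alpha-1$, so that $\beta(\beta-1)\le4\alpha(\alpha-1)$. We claim that $\mathbb E'\Psi_\beta(Z)\le G\Gamma/(2\sigma^2)$. In case (a), this is (12).

In case (b), take $q=\sigma/(5\sqrt\kappa)>\beta$. Distinguishing $y\le e^{1/\beta}$ from $y>e^{1/\beta}$ shows that

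$$
y^{\beta-2}\le e\,y^{-3/2}+e^{1-q/\beta}y^{q-2}\qquad(y>0).
$$

Hence $\Psi_\beta\le e\Psi_{1/2}+e^{1-q/\beta}\Psi_q$. The claim follows from (12), (13), $8e\le22$ and $q/\beta\ge\sigma/(10\alpha\sqrt\kappa)$.

Under $\mathcal D$, we conclude that

$$
\mathbb EZ^{2(\alpha-1)}=\mathbb E'Z^\beta\le e^\zeta,\qquad \zeta=2\alpha(\alpha-1)G\Gamma/\sigma^2.\tag{14}
$$

In both cases $\zeta\le1$. Indeed, $G\rho\le\kappa$, and $\Gamma\le98\rho$ in case (b).

### B.5 Composition over trips

Whether a trip is active is known when it starts, and (14) holds conditionally on the past. Thus $\mathbb E\prod_{j\le K}\big(Z_j^{2(\alpha-1)}e^{-\zeta}\big)\le1$. By data processing and Cauchy–Schwarz, the divergence between the views is at most

$$
\frac1{\alpha-1}\ln\mathbb E\prod_{j\le K}Z_j^{\alpha-1}\le\frac{\ln\mathbb Ee^{\zeta K}}{2(\alpha-1)}.\tag{15}
$$

**With a cap.** A visit to $u$ other than the first starts a trip exactly when the preceding loop meets $F$. So $K$ is dominated by $1+\operatorname{Bin}(M-1,p)$, and

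$$
\ln\mathbb Ee^{\zeta K}\le\zeta+Mp(e^\zeta-1)\le\zeta(1+2M/G).
$$

Substituting in (15) gives the stated bound.

**Without a cap.** The times between starts of trips are i.i.d. copies of $C$. From any intermediate moment, the expected time until the next start is at most $2H$. Hence

$$
\mathbb EC^2\le2\sum_{t\ge0}\mathbb E(C-t)_+\le4H\,\mathbb EC .
$$

For $\lambda=1/(4H)$, this gives $\mathbb Ee^{-\lambda C}\le e^{-\lambda\mathbb EC/2}$. Chernoff's bound then yields

$$
\mathbb P(K>x)\le\exp\big(\lambda T-(x-1)\lambda\,\mathbb EC/2\big).
$$

So $K$ is dominated by $1+2T/\mathbb EC$ plus an exponential variable of mean $8H/\mathbb EC$. By (5), the additional noise condition says that $8H\zeta/\mathbb EC\le1/2$. Using $1/(1-y)\le e^{2y}$ on $[0,1/2]$, we obtain

$$
\ln\mathbb Ee^{\zeta K}\le\zeta\big(1+2\pi_u(T+8H)/G\big).
$$

Together with (15), this completes the proof. ∎

## C. Proof of Theorem 3

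**Choice of scale.** Let $k$ attain $\Lambda$. If $k\ge2$, maximality and (3) give $1-p\ge(1-1/k)^2$. This implies $k\le2G$ and $G-1\ge G/4$. In all cases, then, $k\le2G\le M/2$ and $k-1\le8(G-1)$.

Since $\mathbb E_u\tau=\mathbb EY+(G-1)\mathbb EX_1$, we get $\mathbb E\ell_k\le8H\le T/4$. Thus $\mathbb P(\ell_k\le T/2)\ge1/2$. The function $1/w$ is decreasing, so for every $j\le k$,

$$
\mathbb E_u\frac{\mathbf 1\{N=j,\ \tau\le T/2\}}{w(\tau)}
\ge p(1-p)^{k-1}\,\mathbb E\frac{\mathbf 1\{\ell_k\le T/2\}}{w(\ell_k)}\ge\frac{a_k}2.\tag{16}
$$

**The signal coordinate.** We use the normalization of Appendix B. Nodes other than $u$ apply $x\mapsto cx$. Node $u$ samples one of $k$ records uniformly. One record, the *reset*, applies $x\mapsto s$. The others apply $x\mapsto cx+s$. We take $s=0$ under $\mathcal D$ and $s=1/\sigma$ under $\mathcal D'$. After the cap, $s=0$ under both. These maps are gradient steps on convex quadratics, and they satisfy Assumption 1.

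Suppose first that the observers know the route and the resets up to their last observation. Conditionally on these, the observations are Gaussian with the same covariance under both datasets. The conditional Rényi divergence is then $\alpha$ times the conditional Kullback–Leibler divergence $\mathrm{KL}$. By Jensen's inequality, the total divergence is at least $\alpha\,\mathbb E\,\mathrm{KL}$.

Let $m=\lceil\min(M/2,\pi_uT/8)\rceil$. The $m$-th visit to $u$ has expected time at most $H+(m-1)/\pi_u\le5T/32$. So each of the first $m$ visits occurs before $T/2$ with probability at least $11/16$.

Consider such a visit, and let $N$ and $\tau$ refer to the walk restarted there. Suppose that it is a reset, that $N=j\le k$ and $\tau\le T/2$, and that the next $j-1$ visits are not resets. These visits respect the cap, since $m+k-1\le M$.

The next observation then occurs before $T$ and is conditionally independent of the earlier ones. Its variance is $c^{2(\tau-1)}w(\tau)$, and its two means differ by at least $jc^{\tau-1}/\sigma$. It contributes at least $j^2/(2\sigma^2w(\tau))$ to the chain rule for $\mathrm{KL}$. A trip has at most one last reset, so no observation is counted twice.

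Using (16), $(1-1/k)^{k-1}\ge1/e$ and $\sum_{j\le k}j^2\ge k^3/3$, we find

$$
\mathbb E\,\mathrm{KL}\ge\frac{11m}{16}\sum_{j\le k}\frac1{ek}\cdot\frac{j^2a_k}{4\sigma^2}
\ge\frac{m\Lambda}{48\sigma^2}\ge\frac{\min(M,\pi_uT)\,\Lambda}{384\,\sigma^2}.\tag{17}
$$

**The recording coordinate.** Encode the current node, and whether it resets, by a symbol $\omega_t\in\{0,\dots,n\}$. Add a second coordinate with update map

$$
z\mapsto\delta z+A\omega_t,\qquad \delta=\min\big(c,\tfrac1{n+2}\big).
$$

This is again a gradient step on a convex quadratic. It is the same under both datasets, so Assumption 1 still holds.

Starting from $z_0=0$, we have $z_t=A\sum_{i<t}\delta^{t-1-i}\omega_i$ plus Gaussian noise of variance at most $T$. Distinct symbol sequences of length $t$ give distinct sums, because $n\delta/(1-\delta)<1$. As $A\to\infty$, the observers therefore decode all symbols preceding their last observation with probability tending to one.

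Thus, under each dataset, a function of $\mathcal O_F$ converges in total variation to the enlarged view used in (17). Rényi divergence satisfies data processing and is lower semicontinuous under such convergence (van Erven and Harremoës, 2014). Since $384<400$, a sufficiently large finite $A$ proves the theorem. ∎

## D. Privacy Bounds for Specific Graphs

Here $c=1$ and $W$ is symmetric. Then $G$ is the effective resistance between $u$ and $v$ for the conductances $W_{xy}$ (Levin and Peres, 2017, Chapter 9).

### D.1 Proof of Theorem 4

By Lemma 1, it suffices to bound $\rho$ from above and $\Lambda$ from below.

**Complete graph.** We have $G=2$, so $\kappa\le4$. Next,

$$
\Lambda\ge a_1=\frac1n\sum_{t\ge1}\frac{(1-2/n)^{t-1}}t\ge\frac{\ln(n/2)}n .
$$

The time $\tau$ is geometric with parameter $1/n$, and $\mathbb E[N\mid\tau]=1+(\tau-1)/(n-1)$. Hence $\rho\le(1+\ln n)/(n-1)$.

**Ring.** Here $G=3d(n-d)/n=\Theta(d)$. Lift the walk to $\mathbb Z$. Azuma's maximal inequality gives $\mathbb P(\tau\le t)\le2e^{-d^2/(2t)}$, so $\mathbb E\tau^{-2}=O(d^{-4})$. Since $\mathbb EN^2\le2G^2$, Cauchy–Schwarz yields $\rho=O(1/d)$.

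The median of $\tau$ is $O(d^2)$, so Lemma 1 gives $\Lambda=\Omega(1/d)$. Return probabilities on $\mathbb Z$ are $O(t^{-1/2})$. Therefore $R(z)=O(\min(d,(1-z)^{-1/2}))$ and $\kappa=O(\ln2d)$.

**Tailed tree, tip to root.** Let $d=\Theta(n^{1/3})$ be the length of the tail. In both directions $G=2d+1$. From the tip, the walk is a reflected walk on a path, and $\mathbb E\tau=d^2+2d$. After unfolding the reflection, the estimates for the ring apply. They give $\Lambda,\rho=\Theta(1/d)$ and $\kappa=O(\ln n)$. For $T\ge2H$, we also have $S_T\ge1/(4\mathbb E\tau)=\Omega(d^{-2})$. By symmetry of $W$, this bound holds in both directions.

**Tailed tree, root to tip.** Let $\tau^+$ be the return time to the root. Inside the tree, the depth increases with probability $2/3$ until it reaches the leaves. The walk therefore reaches the leaves before $\tau^+$ with probability at least $1/3$. Each later excursion from the leaf level reaches the root with probability $O(1/n)$. Thus $\mathbb P(\tau^+\ge c_0n)\ge c_0$ for a universal $c_0>0$, and

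$$
1/R(z)\ge\mathbb E[1-z^{\tau^+}]=\Omega\big(\min(1,n(1-z))\big).
$$

Together with $R\le G$, this gives $R(z)^2=O(1+\chi(z))$, where $\chi(z)=\min\big(G,\frac1{n(1-z)}\big)^2$. Since $\int_0^1\chi\le2G/n$, we get $\kappa=O(1)$. The loop decomposition also gives

$$
\rho=\int_0^1R(z)^2\,\mathbb E_u[z^{\tau-1};N=1]\,dz=O(a_1+pG/n)=O(a_1+1/n).
$$

On $\{N=1\}$, the walk reaches the middle of the tail before returning to the root, which has probability $O(1/d)$. It must then travel from the middle to an end of the tail. By Azuma's inequality, the inverse of that travel time has mean $O(d^{-2})$. Hence $a_1=O(d^{-3})=O(1/n)$. Finally, $\Lambda\ge1/(64n)$ by Lemma 1. ∎

### D.2 Proof of Theorem 5

Let $p=1/(n-1)$. The center has no self-loop, and each leaf moves to it with probability $p$. Hence $W^t_{uv}=(1-(-p)^t)/n\le p$, and

$$
-\ln\big(I-W+\tfrac1n\mathbf 1\mathbf 1^\top\big)_{uv}=\sum_{t\ge1}\frac{W^t_{uv}-1/n}t=\frac{\ln(1+p)}n .
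$$

This evaluates (1). On the other hand, $N=\tau$, so $k^2a_k=kp(1-p)^{k-1}$. At $k=n-1$, this is at least $1/e$.

Now let all losses vanish, except that the loss of $u$ is $x\mapsto\Delta x$ under $\mathcal D'$. The view of the center determines the route. A completed stay of $j$ steps at $u$ produces an observed increment with variance $j+1$ and mean shift $j/\sigma$. It contributes at least $j/(4\sigma^2)$ to $\mathrm{KL}$.

The expected number of visits to $u$ before $T$ is at least $(T-1)/n$. The expected number in an unfinished stay is at most $\sum_{t<T}p(1-p)^{T-1-t}\le1$. As in Appendix C, the Rényi divergence is at least $\alpha\,\mathbb E\,\mathrm{KL}\ge\alpha(T/n-2)/(4\sigma^2)$. ∎

The example also applies to the user-level theorem of Li et al. (2025). Take $T=n^4$ and $\sigma^2=n^{5/2}$. Composing $O(T/n)$ of their single-contribution guarantees gives a Kullback–Leibler budget $O(T\,\mathbb E[1/\tau]/(n\sigma^2))=O(\ln n/\sqrt n)$, which tends to zero. The actual conditional Gaussian divergence is of order $\sqrt n$ with probability tending to one, so the center can distinguish the datasets.

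### D.3 Two further examples

**A gap between $\rho$ and $\Lambda$.** Take a ring on $n-1$ nodes with weights $1/3$. Attach $v$ to $u$ with weight $1/n$, taken from the self-loop of $u$. Then $p=1/n$ and $Y=1$.

The resolvent $R_0$ of the ring alone has order $(1-z)^{-1/2}+1/(n(1-z))$, and $1/R=1/R_0+z/n$. Hence $1/R(z)=\Omega(\sqrt{1-z})$ on $[0,1)$, and this is the exact order when $1-z\ge n^{-2}$. It follows that

$$
\rho=p\kappa=\Theta(\ln n/n),\qquad a_k=p\int_0^1(1-1/R(z))^{k-1}dz=O\big(1/(nk^2)\big).
$$

With Lemma 1, this gives $\Lambda=\Theta(1/n)$.

**The noise condition.** Take $W=(1-1/h)I+\mathbf 1\mathbf 1^\top/(hn)$ with $h\ge2$. Then $G=2h$ and $\kappa\le4h$. Proposition 1 gives $\rho=O(\ln(hn)/n)$.

Start at $v$ with $T\ge M+2$. Use the linear losses of D.2 together with the recording coordinate of Appendix C. With probability at least $(hn)^{-2}e^{-2M/h}$, the token moves to $u$, stays for $M$ steps and returns to $v$. Keeping only this event in the Rényi moment gives

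$$
\varepsilon_{u\to v}\ge\frac{\alpha M^2}{2\sigma^2(M+1)}-\frac{2M/h+2\ln(hn)}{\alpha-1}.
$$

If $\sigma^2\le\alpha(\alpha-1)\kappa/32$, the right side is at least $(1-o(1))\,\alpha M/(4\sigma^2)$ as $M\to\infty$. This is the order of the loss to an observer of every message, which proves the claim in Remark 2.
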